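# Nearly Tight Bounds on the Complexity of Decoy Allocation for Team Deception

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deceptive team can shield some of its agents by offering others to its supervisor as decoys. Probine, Karabag, and Topcu synthesize policies without decoys from a nearly linear number of single-agent convex programs, but they use a quadratic number to allocate decoys. We determine how far this cost can be reduced in their model, with equal utilities, equal priors, and their belief proxy. Consider $n$ agents and an additive error $\varepsilon$ in both the objective and the success probability. Up to logarithmic factors, the worst-case number of programs is $n\min\{n,\varepsilon^{-2/5}\}$ for randomized algorithms and $n\min\{n,\varepsilon^{-1/2}\}$ for deterministic ones. The upper bounds hold for every fixed success threshold in $(0,1)$. The lower bounds hold for one fixed threshold and a worst-case prior, when the agents are accessed only through these programs. We then remove this restriction on access. Under the Strong Exponential Time Hypothesis, no algorithm reaches accuracy $n^{-13}$ in time $n^{2-\delta}\,\mathrm{poly}(S)$ for any $\delta>0$, where $S$ is the description length of one agent.

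## 1 Introduction

An analyst who wants to know how well a supervised system resists deception must compute the best deceptive strategy. For a large team, such as a fleet of drones, the dependence of this computation on the number of agents is important.

We study the model of Probine, Karabag, and Topcu [1]. Each of $n$ agents acts in its own Markov decision process (MDP) and deviates from an assigned reference policy. The team needs at least one agent to reach a target. A supervisor eliminates the agents whose Kullback-Leibler (KL) divergence from the reference is largest, until it exhausts a budget. Decoys deviate in order to consume this budget, and the team maximizes the budget that it can withstand.

Both algorithms in [1] are built from a convex program that maximizes one agent's reachability probability under a bound on its divergence. We call one use of this program a *solve*. Without decoys, a single bisection suffices, with $n$ solves in each step. With decoys, the bisection is repeated for every possible number of decoys, and the cost becomes quadratic in $n$. The repetition looks avoidable. Each agent's reachability probability is concave in the bound, and the objective plotted in [1] is unimodal in the number of decoys.

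We show that the quadratic cost is necessary at high accuracy, and we find the cost at lower accuracies. Throughout, agents have equal utilities and priors, as in the decoy algorithm of [1]. We allow an additive error $\varepsilon$ in the budget and in the success probability. The table gives worst-case numbers of solves, without logarithmic factors in the upper bounds.

| | Upper bound in [1] | Upper bound (Theorem 2) | Lower bound (Theorem 1) |
|---|---|---|---|
| Deterministic | $n^2$ | $n\min\{n,\varepsilon^{-1/2}\}$ | $\Omega(n\min\{n,\varepsilon^{-1/2}\})$ |
| Randomized | $n^2$ | $n\min\{n,\varepsilon^{-2/5}\}$ | $\Omega(n\min\{n,\varepsilon^{-2/5}\})$ |

An algorithm that reads the MDPs could conceivably share work among the solves. Theorem 3 limits this possibility. Under the Strong Exponential Time Hypothesis (SETH), inverse-polynomial accuracy requires essentially quadratic time, even when each MDP has size polylogarithmic in $n$.

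### 1.1 Related Work

Our results draw on deceptive planning, the approximation of convex functions, and conditional lower bounds.

**Deceptive Policy Synthesis.** Karabag, Ornik, and Topcu give the convex formulation for one agent [2]. The closest work is [1]. It offers evidence that unequal utilities make decoy allocation difficult, and it adopts equal utilities to obtain a tractable problem. We study this tractable case, for which we know of no earlier lower bound or improvement on the quadratic sweep. Recent work on deceptive teams with a shared budget considers a different objective, the concealment of goals on a graph [3].

**Approximation of Convex Functions.** Adaptive interpolation from $N$ evaluations approximates a convex function with error $O(N^{-2})$ [4]. Randomization improves the error of integrating such a function to $O(N^{-5/2})$ [5]. The same exponents appear in our bounds. Our algorithm combines adaptive interpolation with multilevel Monte Carlo [6] and a variational formula for the sum of the largest entries of a vector [7]. Unlike in quadrature, we estimate many sums at once, and the set of summands is unknown and varies with the divergence bound.

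**Conditional Lower Bounds.** Chatterjee et al. prove quadratic lower bounds under SETH for covering many targets in one large MDP [8]. We consider many small, independent MDPs with one shared task. Our reduction splits the variables of a formula into two halves, as in [9]. The idea of enumerating assignments along the breakpoints of a small parametric program follows Disser and Skutella [10]. Our recursion for these breakpoints is a variant of the sawtooth approximation of a parabola [11].

## 2 Preliminaries

Logarithms are natural unless marked otherwise. We write $x_+=\max\{x,0\}$, and $\mathrm{kl}(a\|b)$ is the KL divergence between Bernoulli distributions with means $a$ and $b$.

**Agents.** Agent $i$ has a finite MDP, a set of absorbing target states, and a stationary reference policy. The *divergence* of a stationary policy is the KL divergence of its distribution on state paths from that of the reference policy. For $K\ge0$, let $r_i(K)$ be the largest probability of reaching a target with divergence at most $K$. This is the optimal value of a convex program in occupancy measures [1, Eq. (10)], [2], so $r_i$ is nondecreasing and concave. The *hazard* of agent $i$ is
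$$h_i(K)=-\log(1-r_i(K)).$$
Hazards of independent agents add, but they need not be concave.

**SETH.** The hypothesis [12] states that for each $\delta>0$ there is a clause width for which satisfiability of CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

## 3 Problem Formulation

We first recall the decoy problem and then define accuracy and cost.

### 3.1 Decoy Allocation

The supervisor observes $m\ge1$ paths from each agent and has prior $p\in(0,1)$ that an agent is deceptive. Under the belief proxy of [1], eliminating an agent of divergence $K$ costs
$$\theta(K)=\frac{1}{1+\frac{p}{1-p}\,e^{mK}}.$$
The supervisor eliminates agents in increasing order of cost for as long as its budget permits. The survivors must complete the task with probability at least $\nu\in(0,1)$.

Suppose $w$ agents survive and their largest divergence is $K$. The supervisor could not afford one more elimination, so its budget is less than
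$$B(w,K)=(n-w+1)\,\theta(K).$$
Conversely, the team withstands budgets arbitrarily close to $B(w,K)$ by giving the $n-w$ decoys divergence just above $K$. As in [1], we assume that the decoys can attain such divergences.

A *plan* is therefore a pair $(w,K)$ with $1\le w\le n$ and $K\ge0$, and its *value* is $B(w,K)$. Its *workers* are the $w$ agents with the largest $r_i(K)$. Let $H(w,K)$ be the sum of their hazards. The plan succeeds with probability $1-e^{-H(w,K)}$, so it is *feasible* when
$$H(w,K)\ge\lambda:=-\log(1-\nu).$$

**Problem 1** (*Decoy Allocation*). Given the agents, $p$, $m$, $\nu$, and a number $K_{\max}$ such that some optimal plan has $K\le K_{\max}$, find a feasible plan of maximum value.

We denote the maximum by $\mathrm{OPT}$. Problem 1 is the problem solved by Algorithm 2 of [1], with its decoy margin $\gamma'$ tending to $1$.

All our hard instances have $K_{\max}=1$ and can be made to satisfy the assumption on decoys. Prefix each MDP with a choice between two new states, both leading to the old initial state, and let the reference choose them with probabilities $0.99$ and $0.01$. This leaves $r_i$ unchanged and makes every divergence in $[0,\log100]$ attainable. We leave the prefix implicit.

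### 3.2 Accuracy and Cost

An *$\varepsilon$-solution* is a plan with success probability at least $\nu-\varepsilon$ and value at least $\mathrm{OPT}-\varepsilon$. Lower bounds for $\varepsilon$-solutions also apply when exact feasibility is required.

A *solve* takes $(i,K)$ and returns $r_i(K)$ together with a policy that attains it. In Sections 4 and 5, algorithms access the agents only through solves, and we count only solves. A randomized algorithm must be correct with probability at least $2/3$ on every instance.

**Running Example.** Let $n=80$, $p=1/3$, $m=1$, and $\lambda=4$. A leader has hazard $2e^K$ on $[0,1/2]$, and each of 79 followers has hazard $1/10$. If the leader works with $v\in\{8,\dots,20\}$ followers, the smallest feasible bound satisfies $e^K=2-v/20$. The value is $(80-v)/(2-v/40)=40$ for every such $v$. Thirteen different numbers of decoys are tied.

## 4 Lower Bounds on Single-Agent Solves

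We show that an algorithm must examine most agents at many different divergence bounds.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $0<\varepsilon\le1/20$, $\nu=1-e^{-4}$, and $m=K_{\max}=1$. In the worst case over the agents and the prior, finding an $\varepsilon$-solution requires at least*

1. *$c\,n\min\{n,\varepsilon^{-2/5}\}$ solves for a randomized algorithm, and*
2. *$c\,n\min\{n,\varepsilon^{-1/2}\}$ solves for a deterministic algorithm.*

In particular, $\Omega(n^2)$ solves are necessary once $\varepsilon\le n^{-5/2}$.

Not every concave function is the reachability curve of an agent, because KL divergence imposes curvature of its own. The following lemma gives a sufficient condition. It also ensures that a solve reveals only local information about the curve.

**Lemma 1.** *Let $h:[0,1/2]\to(0,\infty)$ be continuously differentiable and piecewise $C^2$. Suppose $h'>0$ and, on every piece,*
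$$(e^h-1)\big((h')^2-h''\big)>(h')^3.\tag{1}$$
*Fix a grid $0=K_0<\dots<K_s=1/2$. For every sufficiently small $\rho>0$, there is an agent with one decision state whose hazard equals $h$ on the grid and is constant for $K\ge1/2$. For $K\in[K_l,K_{l+1}]$, the answer to a solve depends on $h$ only through $h(0)$, $h(K_l)$, and $h(K_{l+1})$, once $\rho$ and the grid are fixed.*

**Running Example (continued).** The function $2e^K$ satisfies (1), so Lemma 1 realizes the leader at all thirteen tied plans. Now add small bumps to the followers' hazards near these plans. The best number of decoys then depends on where the most followers have a bump, and each solve reveals at most one bump.

The proof scales this example to $\Theta(W)$ tied plans, each with $\Theta(W)$ workers. Concavity permits bumps of height $\Theta(W^{-3})$. A randomized algorithm needs $\Omega(n)$ solves at one location to notice $\sqrt W$ extra bumps among $\Theta(W)$. The extra bumps contribute hazard $\Theta(W^{-5/2})$, which gives the exponent $2/5$. We prove Lemma 1 and Theorem 1 in Section 8.1.

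## 5 Decoy Allocation with Few Solves

We give algorithms that match Theorem 1 up to logarithmic factors. Let $L=\log\big(n(2+mK_{\max})/\varepsilon\big)$.

**Theorem 2.** *Fix $\nu\in(0,1)$, and let $n\ge2$ and $0<\varepsilon\le1/2$. A randomized algorithm finds an $\varepsilon$-solution with $O(L^3\,n\min\{n,\varepsilon^{-2/5}\})$ solves. A deterministic algorithm finds one with $O(L^2\,n\min\{n,\varepsilon^{-1/2}\})$ solves. The implied constants depend only on $\nu$.*

We first replace $r_i$ by $\min\{r_i,\nu\}$. This preserves concavity and the set of feasible plans, and it ensures that $h_i\le\lambda$. We restrict $K$ to a grid that starts at zero and has $2^\ell$ steps of length $\varepsilon/(mn)$. Here $\ell\ge0$ is the smallest integer for which the grid reaches $K_{\max}$.

We use the following form of adaptive interpolation (compare [4]).

**Lemma 2.** *Let $f$ be nonnegative, nondecreasing, and concave, and let $e>0$. With $O\big((\ell+1)(1+\sqrt{\max f/e})\big)$ evaluations, one can find a nonnegative interpolant $f^e$ with $f-e\le f^e\le f$ on the grid. Decreasing $e$ can only increase $f^e$.*

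The algorithm treats all worker counts $W<w\le2W$ together. Let $b$ be the largest grid point with $H(W,b)<\lambda$. Only bounds $K\le b$ matter for these counts, because $W$ workers already suffice at larger grid points.

Let $J$ be the smallest integer with $4^{-J}\le\varepsilon/8$, and put $e_j=4^{-j}/W$ for $0\le j\le J$. Apply Lemma 2 to $r_i(\min\{K,b\})$ with tolerance $(1-\nu)e_j$, and let $h_i^j$ be the hazard of the interpolant. Set $h_i^{-1}=0$. The map $r\mapsto-\log(1-r)$ has derivative at most $1/(1-\nu)$ on $[0,\nu]$. Hence, at grid points $K\le b$,
$$h_i^{j-1}\le h_i^j\le h_i\le h_i^j+e_j.\tag{2}$$

We compute fine interpolants only for a sample of agents. The set $I_j$ contains each agent with probability $q_j$, independently across agents and levels, where
$$q_0=1,\qquad q_j=\min\{1,\;CL^2We_j^2/\varepsilon^2\}\quad(j\ge1),$$
and $C$ is a large constant. Motivated by the identity $H(w,K)=\min_{t\ge0}\{wt+\sum_i(h_i(K)-t)_+\}$ [7], we define
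$$d_{ij}(K,t)=(h_i^j(K)-t)_+-(h_i^{j-1}(K)-t)_+,$$
$$\hat H(w,K)=\min_{t\in\mathcal T}\Big\{wt+\sum_{j=0}^J\sum_{i\in I_j}\frac{d_{ij}(K,t)}{q_j}\Big\}.\tag{3}$$
The set $\mathcal T$ consists of the multiples of $\varepsilon/(8W)$ in $[0,\lambda+1]$.

**Algorithm 1** (Multilevel decoy allocation)

1. Set $W_0=\lceil\varepsilon^{-2/5}\rceil$.
2. For each $w\le\min\{n,W_0\}$, use bisection to find the smallest grid point $K$ with $H(w,K)\ge\lambda$. Accept $(w,K)$ if this point exists.
3. For $W=W_0,2W_0,4W_0,\dots$, while $W<n$:
   - Find $b$ by bisection, and skip this $W$ if $b$ does not exist.
   - Sample $I_0,\dots,I_J$, and compute $h_i^j$ for $i\in I_j$.
   - Accept each grid plan with $W<w\le2W$, $K\le b$, and $\hat H(w,K)\ge\lambda-\varepsilon/2$.
4. Return an accepted plan of largest value.

Up to logarithmic factors, Step 2 costs $nW_0$ solves, and Step 3 costs $n+nW_0^{-1/4}\varepsilon^{-1/2}$. The choice of $W_0$ balances these costs. We prove Lemma 2 and Theorem 2 in Section 8.2.

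## 6 Decoy Allocation with Explicit MDPs

The agents in Theorem 1 have many actions, and an algorithm learns about them only through solves. We now give the algorithm every MDP and reference policy, with rational probabilities. Let $S$ be the largest number of bits that describe one agent.

**Theorem 3.** *Fix a rational $\nu\in(0,1)$ and $\delta>0$. Unless SETH fails, no deterministic algorithm finds an $n^{-13}$-solution in time $n^{2-\delta}\,\mathrm{poly}(S)$. This holds even for $p=1/4$ and $m=K_{\max}=1$.*

The reduction is deterministic, so the randomized form of SETH excludes randomized algorithms as well.

A *circuit* is an acyclic graph whose leaves are a variable $y\in[0,1]$ and rational constants in $[0,1]$. Each gate takes either the maximum or a rational convex combination of its inputs. A circuit computes a convex function $F:[0,1]\to[0,1]$ with slopes in $[0,1]$. For $z\ge0$, define
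$$F^\sharp(z)=\min_{y\in[0,1]}\{F(y)+(1-y)z\}.$$
This function is nondecreasing, $1$-Lipschitz, at least $F(0)$, and constant for $z\ge1$. The next lemma shows that a small agent can approximate it, with $z$ equal to the divergence bound in bits.

**Lemma 3.** *Given a circuit $F$ with $s$ wires and rationals $\omega\in[0,1]$ and $\eta\in(0,1)$, one can construct in polynomial time an agent with*
$$\omega F^\sharp(z)-(s+1)\eta\;\le\;\frac{r(z\log2)}{\eta}\;\le\;\omega F^\sharp(z)+\sqrt\eta.$$
*The upper bound holds for all $z\ge0$, and the lower bound holds for $z\ge(s+1)\eta$.*

We create one agent for each assignment to half of the variables of a formula. The divergence bound selects an assignment to the other half.

**Lemma 4.** *Consider a CNF formula with $2d\ge2$ variables and $c\ge1$ clauses. Put $P=2^d$ and $\gamma=1/(32cdP^3)$. In time $P\,\mathrm{poly}(c,d)$, one can construct circuits $F_\alpha$, $\alpha\in\{0,1\}^d$, each of description length $\mathrm{poly}(c,d)$, and $P$ rational lines with slopes and intercepts in $[0,1]$. Writing $\bar r$ for the minimum of these lines, the following hold.*

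1. *$F_\alpha^\sharp\ge1/4$ for every $\alpha$.*
2. *If the formula is unsatisfiable, then $F_\alpha^\sharp\le\bar r$ for every $\alpha$.*
3. *If it is satisfiable, then $\sum_\alpha(F_\alpha^\sharp-\bar r)\ge\gamma$ on some subinterval of $[1/(8P),1]$ of length $1/(2P)$.*

To prove Theorem 3, we add $O(P)$ small agents that cancel $\bar r$ and tie $\Theta(P)$ plans. A satisfying assignment breaks the tie. We give the proofs in Section 8.3.

## 7 Conclusion

We determined the worst-case number of single-agent solves for decoy allocation, up to logarithmic factors, when utilities and priors are equal. At high accuracy, the quadratic sweep of [1] is essentially optimal, and under SETH direct access to the MDPs does not remove the quadratic cost. At moderate accuracy, concavity and randomization each give a polynomial saving.

The logarithmic gaps remain open. Theorem 1 also uses one threshold and a prior that depends on $n$ and $\varepsilon$, so other fixed choices might permit fewer solves.

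## 8 Appendix

### 8.1 Lower Bounds on Solves

*Proof of Lemma 1.* Put $r=1-e^{-h}$ and $r_l=r(K_l)$. Let $K(r)$ be the inverse function, and define $\chi(r)=K(r)-\mathrm{kl}(r\|r_0)$. On every piece,
$$\chi''=e^{2h}\left(\frac{(h')^2-h''}{(h')^3}-\frac1{e^h-1}\right)>0.$$
Also, $\chi$ is continuously differentiable, $\chi(r_0)=0$, and $\chi'(r_0)>0$. Thus $\chi$ is strictly convex and strictly increasing.

The MDP has one decision state and three absorbing states, the first of which is the target. Action $l$ leads to these states with probabilities $(r_l,z_l,1-r_l-z_l)$. The reference policy takes action $0$, and $z_0=\rho$. A policy with outcome distribution $(r,z,1-r-z)$ has divergence
$$D(r,z)=r\log\frac r{r_0}+z\log\frac z\rho+(1-r-z)\log\frac{1-r-z}{1-r_0-\rho}.$$
On the region $r\ge r_0$, $z\ge\rho$, this function is strictly increasing in each variable.

For fixed $u>0$, we have $D(r_l,u/\log(1/\rho))\to\mathrm{kl}(r_l\|r_0)+u$ as $\rho\to0$. For small $\rho$, we can therefore define $z_l\ge\rho$ by $D(r_l,z_l)=K_l$, and then $z_l\log(1/\rho)\to\chi(r_l)$ for every $l$. It follows that, for small $\rho$, the polygonal line through the points $(r_l,z_l)$ has positive, increasing slopes.

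Policies attain exactly the convex hull of these points, and the polygonal line is its lower boundary. For each $r$, the point on this line has the smallest divergence, and the divergence increases strictly along the line. For $K\in[K_l,K_{l+1}]$, the optimal policy is therefore the mixture of actions $l$ and $l+1$ that has divergence $K$. For $K\ge1/2$, it is action $s$. All claims follow. $\square$

*Proof of Theorem 1.* We construct a family of instances and then bound the cost of distinguishing its members.

*The instances.* Let $W\le n/8$ be a positive multiple of $16$, and put $N=n-1$ and $M=W/2$. Let $X\ge0$ and $\Delta\ge1$ be integers with $X+\Delta\le9W/16$. Divide $[0,1/2]$ into $M$ cells of length $1/W$. Define
$$g(K)=K-\frac{K^2}2,\qquad\psi(K)=\frac{\sin^2(\pi WK)}{40W^2},\qquad u(K)=W(4-2e^K).$$
We have $|\psi'|\le1/4$ and $|\psi''|\le1/2$. Both $\psi$ and $\psi'$ vanish at the endpoints of every cell.

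An instance is indexed by a matrix $x\in\{0,1\}^{N\times M}$ with column sums $X_j$. For $K$ in cell $j$, the hazards of follower $i$ and of the leader are
$$h_i(K)=\frac{1+\sigma g(K)+\sigma x_{ij}\psi(K)}W,\qquad h_0(K)=4-\frac{u(K)(1+\sigma g(K))+\sigma X\psi(K)}W.$$
Here $\sigma\in(0,1/2]$ is a small absolute constant.

We check (1). For a follower, $0<h_i'\le5\sigma/(4W)$, $h_i''\le-\sigma/(2W)$, and $e^{h_i}-1\ge1/W$. The left side of (1) is at least $\sigma/(2W^2)$, which exceeds $2\sigma^3/W^3\ge(h_i')^3$.

For $y=2e^K\ge2$, condition (1) reads $(e^y-1)(y-1)>y^2$, which holds. The function $h_0$ and its first two derivatives differ from those of $2e^K$ by $O(\sigma)$, uniformly in $W$ and $X$. By compactness, a small absolute $\sigma$ ensures that $h_0'>0$ and that $h_0$ satisfies (1).

Apply Lemma 1 with one $\rho$ and one grid for this finite family. Let the grid contain all cell endpoints. Make it fine enough that the realized hazards, which are monotone, differ from the formulas by at most $\varepsilon/n$. A solve then depends on at most one entry of $x$. Plans with $K>1/2$ are dominated by plans with $K=1/2$.

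The leader has the largest hazard. For a plan with $v$ working followers and $K$ in cell $j$, we obtain, up to an error of at most $\varepsilon$,
$$H(v+1,K)=4+\frac{(v-u(K))(1+\sigma g(K))+\sigma\psi(K)(\min\{v,X_j\}-X)}W.\tag{4}$$
Put $B_0=n-4W$, and choose the prior with $p/(1-p)=2W/B_0\le1/2$. Then $\theta\ge1/2$ on $[0,1/2]$ and $(n-u(K))\theta(K)=B_0$. Hence
$$B(v+1,K)=B_0+(u(K)-v)\,\theta(K).\tag{5}$$
The plan with $v=2W$ and $K=0$ is always feasible.

*The gap.* Put $\gamma=\sigma\Delta/(400W^2)$, and assume
$$\gamma\ge120\,\varepsilon W.\tag{6}$$

Call $x$ *flat* if every $X_j=X$. A plan with success probability at least $\nu-\varepsilon$ has $H\ge4-e^4\varepsilon\ge4-55\varepsilon$. On a flat instance, (4) gives $u(K)-v\le56\varepsilon W$. By (5), every $\varepsilon$-solution has value at most $B_0+56\varepsilon W$.

Call $x$ *peaked* if some $X_j=X+\Delta$. On the middle half of cell $j$, we have $\psi\ge1/(80W^2)$, and $u$ decreases by at least $1$. Choose $K$ there such that $v=u(K)-\gamma$ is an integer. Since $u\ge0.7W$, we have $v\ge X+\Delta$. The right side of (4) is at least $4+(-2\gamma+5\gamma)/W\ge4+\varepsilon$, so this plan is feasible. By (5) and (6), $\mathrm{OPT}\ge B_0+60\varepsilon W$.

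The value of an $\varepsilon$-solution therefore distinguishes flat instances from peaked ones.

*Deterministic algorithms.* Take $X=0$ and $\Delta=W/2$, and run the algorithm on $x=0$. If it makes fewer than $NM/2$ solves, then some column has at least $N/2\ge\Delta$ unread entries. Changing $\Delta$ of them to $1$ gives a peaked instance with the same answers, a contradiction. Condition (6) holds whenever $W$ is at most a small constant times $\varepsilon^{-1/2}$.

*Randomized algorithms.* Take $W=16\Delta^2$ and $X=8\Delta^2$. Condition (6) now holds whenever $W$ is at most a small constant times $\varepsilon^{-2/5}$. Under the distribution $\mathcal D_0$, the columns are independent, and each is uniform among vectors with $X$ ones. The distribution $\mathcal D_j$ is the same, except that column $j$ has $X+\Delta$ ones.

Suppose an algorithm makes at most $NM/1000$ solves. Choose a column $j$ in which it reads at most $N/1000$ entries in expectation under $\mathcal D_0$. We define a test that runs the algorithm and classifies the instance by the value of its output. The test stops early and reports "peaked" in two cases:

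- the algorithm is about to read more than $N/100$ distinct entries of column $j$;
- the algorithm has seen more than $X/2$ ones in column $j$.

By symmetry, successive new entries of column $j$ form a sample without replacement. This sample is independent of the other columns and of the algorithm's coins. By Markov's inequality, the two cases have probabilities at most $1/10$ and $1/50$ under $\mathcal D_0$. The test thus reports "peaked" with probability less than $0.46$ under $\mathcal D_0$, and at least $2/3$ under $\mathcal D_j$.

Before the test stops, let $a$ and $a'$ be the conditional probabilities that the next new entry is $1$ under $\mathcal D_0$ and $\mathcal D_j$. We have $X/(2N)\le a\le1/2$ and $0\le a'-a\le2\Delta/N$, so
$$\mathrm{kl}(a'\|a)\le\frac{(a'-a)^2}{a(1-a)}\le\frac{16\Delta^2}{NX}=\frac2N.$$
By the chain rule, the two distributions of the test's transcript have KL divergence at most $1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. This contradicts the gap between $0.46$ and $2/3$.

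*Choice of $W$.* Both arguments give $\Omega(nW)$ solves. Taking the largest admissible $W$ proves the theorem whenever one exists. Otherwise, the minimum in the theorem is bounded by an absolute constant, and it suffices to prove $\Omega(n)$.

For this, take $p=1/2$. Let agent $1$ choose between the target and failure, with a uniform reference policy. If all other agents have $r_i\equiv0$, then every $\varepsilon$-solution has $K\ge\mathrm{kl}(0.9\|0.5)>1/3$ and value less than $0.42n$. If one of them instead has $r_i\equiv\nu$, then $\mathrm{OPT}=n/2$. Distinguishing these cases is a search among $n-1$ agents, which takes $\Omega(n)$ solves even with randomization. $\square$

### 8.2 Analysis of Algorithm 1

*Proof of Lemma 2.* Start with the interval spanned by the grid, and evaluate its endpoints. On an interval with more than one step, evaluate the midpoint. Let $a_1\ge a_2\ge0$ be the increases of $f$ over the two halves. Recurse on both halves if $a_1-a_2>e$. Finally, interpolate linearly through all evaluated points.

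On an interval that fails this test, the difference between $f$ and its chord is concave. It vanishes at the endpoints and is at most $e/2$ at the midpoint, so it is at most $e$ throughout.

Suppose $s$ intervals split at one depth. Read from right to left, the increases over their left halves exceed $e,2e,\dots,se$, by concavity. These increases sum to at most $\max f$, so $s\le\sqrt{2\max f/e}$. There are at most $\ell$ depths, which gives the bound on evaluations. Decreasing $e$ only adds evaluation points, which can only raise the interpolant. $\square$

*Proof of Theorem 2.* Let $(w^*,K^*)$ be a feasible grid plan of largest value. Rounding an optimal $K$ up to the grid preserves feasibility. Since $|\theta'|\le m$, it loses at most $\varepsilon$ in value. It therefore suffices to show that $(w^*,K^*)$ is accepted and that every accepted plan has $H\ge\lambda-\varepsilon$. The latter inequality implies success probability at least $\nu-\varepsilon$.

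Step 2 is exact. If $W<w^*\le2W$ in Step 3, then $H(W,K^*)<\lambda$, since otherwise $(W,K^*)$ would be a better plan. Thus $b$ exists and $K^*\le b$. It remains to prove that $|\hat H-H|\le\varepsilon/2$ for all plans examined in Step 3.

*Accuracy.* Fix such a plan $(w,K)$ and $t\in\mathcal T$. Let $A$ be the set of workers, and let $Y$ be the part of the double sum in (3) with $i\in A$. Its summands are independent, and
$$\mathbb E Y=\sum_{i\in A}(h_i^J(K)-t)_+.$$
By (2), every $d_{ij}$ is nonnegative, and $d_{ij}\le4e_j$ for $j\ge1$. Also, $We_j\ge\varepsilon/32$. A summand is random only if $q_j<1$. In that case, it is at most $128\varepsilon/(CL^2)$, and its variance is at most $16\varepsilon^2/(CL^2W)$.

There are at most $2WJ$ random summands, and $J=O(L)$. Bernstein's inequality gives
$$\Pr\big(|Y-\mathbb EY|>\varepsilon/4\big)\le2e^{-\Omega(CL)}.$$
There are $e^{O(L)}$ triples $(w,K,t)$ in total. For large $C$, all of them satisfy $|Y-\mathbb EY|\le\varepsilon/4$ with probability at least $0.9$. Assume that this event occurs.

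Agents outside $A$ contribute nonnegative terms to (3). For every $t\in\mathcal T$, the expression in braces is therefore at least
$$wt+\mathbb EY-\frac\varepsilon4\;\ge\;\sum_{i\in A}h_i^J(K)-\frac\varepsilon4\;\ge\;H(w,K)-\frac\varepsilon2.$$
Now let $t$ be the $w$th largest hazard, rounded up to $\mathcal T$. Agents outside $A$ contribute zero, and the expression is at most
$$\sum_{i\in A}\max\{h_i(K),t\}+\frac\varepsilon4\;\le\;H(w,K)+\frac{w\varepsilon}{8W}+\frac\varepsilon4\;\le\;H(w,K)+\frac\varepsilon2.$$

*Cost.* Each bisection takes $O(nL)$ solves. The average of all hazards at $b$ is at most the average of the largest $W$, which is below $\lambda/W$. Since $r_i\le h_i$, Jensen's inequality gives $\sum_i\sqrt{r_i(b)}\le n\sqrt{\lambda/W}$. By Lemma 2, computing level $j$ for every agent would take $O(nL2^j)$ solves.

For $j\ge1$, we have $q_j=\min\{1,16^{-j}CL^2/(W\varepsilon^2)\}$. The expected cost for one $W\ge W_0$ is thus
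$$O\Big(nL\sum_jq_j2^j\Big)=O\Big(nL\big(1+L^{1/2}W^{-1/4}\varepsilon^{-1/2}\big)\Big)=O\big(nL^{3/2}\varepsilon^{-2/5}\big).$$
There are $O(L)$ values of $W$, and none if $W_0\ge n$. Step 2 takes $O(nL\min\{n,W_0\})$ solves. Stopping the algorithm at ten times the resulting bound on its expected cost gives the stated worst-case bound, with success probability at least $0.8$.

*The deterministic algorithm.* Take $W_0=1$, compute level $J$ for every agent, and let $\hat H(w,K)$ be the sum of the $w$ largest values $h_i^J(K)$. By (2), the error is at most $2We_J\le\varepsilon/4$. The total cost is $O(nL^2\varepsilon^{-1/2})$. If $n<\varepsilon^{-1/2}$, take $W_0=n$ instead. $\square$

### 8.3 The Reduction from Satisfiability

*Proof of Lemma 3.* The MDP has a state for each node of the circuit, an initial state, an exit state, and absorbing target and failure states. Its transitions are as follows.

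- The initial state leads to the output node with probability $\eta$, and otherwise to failure.
- A convex combination leads to its inputs with the given weights.
- At a maximum, the agent chooses an input. The reference choice is uniform.
- A constant leaf leads to the exit with probability equal to its value, and otherwise to failure.
- At the leaf $y$, there are two actions, each leading to the exit with probability $\beta=\eta/(1+\eta)$. With the remaining probability, *wait* stays at $y$ and *quit* fails. The reference choice is uniform.
- The exit leads to the target with probability $\omega$, and otherwise to failure.

Consider a stationary policy that quits with probability $f$. Starting from $y$, it exits with probability $u=\eta/(\eta+f)$ and visits $y$ an expected $u/\beta$ times. Each visit contributes $(1-\beta)(1-\mathrm{Ent}(f))$ bits of divergence, where $\mathrm{Ent}$ is the binary entropy in bits. The divergence from $y$ is therefore $u(1-\mathrm{Ent}(f))/\eta$. The standard bounds $\mathrm{Ent}(f)\le2\sqrt f$ and $\eta+f\ge2\sqrt{\eta f}$ give $u\,\mathrm{Ent}(f)\le\sqrt\eta$.

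Given entry into the circuit, let $a$ be the probability of exiting through a constant leaf, and let $b$ be the probability of reaching $y$. Each maximum is visited at most once, so the choices at these gates contribute at most $\eta s$ bits in total. The policy reaches the target with probability $\eta\omega(a+bu)$, and its divergence in bits lies in
$$[\,bu-\sqrt\eta,\;bu+\eta s\,].\tag{7}$$

The attainable pairs $(a,b)$ form a polytope, since they are a linear image of the occupancy measures of an acyclic MDP. Backward induction shows that the maximum of $a+by$ over this polytope is $F(y)$. If the divergence is at most $z$ bits, then for every $y\in[0,1]$,
$$a+bu\le a+by+(1-y)bu\le F(y)+(1-y)z+\sqrt\eta.$$
This proves the upper bound.

For the lower bound, put $z'=z-(s+1)\eta\ge0$. The minimax theorem gives
$$\max_{(a,b)}\big(a+\min\{b,z'\}\big)=\max_{(a,b)}\min_{y\in[0,1]}\big(a+by+(1-y)z'\big)=F^\sharp(z').$$
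Take a maximizing pair. Since $u$ ranges over $[\beta,1]$, we can arrange $\min\{b,z'\}\le bu\le z'+\eta$. By (7), the divergence is at most $z$ bits, and $a+bu\ge F^\sharp(z')\ge F^\sharp(z)-(s+1)\eta$. $\square$

*Proof of Lemma 4.* We first build a function with $P$ breakpoints and then evaluate the formula at them.

*Breakpoints.* Put $a_j=4^{-j}/8$, and define
$$U_0=y,\quad V_0=\tfrac12,\qquad U_{j+1}=\max\{U_j,V_j\},\quad V_{j+1}=\tfrac12(U_j+V_j)+a_j.$$
Let $\ell_s(y)=1/2+sy-s^2/2$. We claim that on each dyadic interval $[s,s']$ of length $2^{-j}$, one of $U_j,V_j$ equals $\ell_s$ and the other equals $\ell_{s'}$. This holds for $j=0$. The induction step follows because the two lines cross at $(s+s')/2$ and their average is $\ell_{(s+s')/2}-a_j$.

Let $y_b=(b+1/2)/P$ for $0\le b<P$. The claim has three consequences.

- At $y_b$, the function $U_{d+1}$ has left slope $b/P$ and right slope $(b+1)/P$.
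- For $j<d$, we have $|U_j(y_b)-V_j(y_b)|\ge2^{-j}/(2P)\ge P^{-2}$.
- The vectors of signs of $U_j(y_b)-V_j(y_b)$, $0\le j<d$, are distinct for distinct $b$. Indeed, any two of the points lie in opposite halves of a dyadic interval of some level $j<d$.

Through these signs, we identify $b$ with an assignment to the last $d$ variables.

Put $\mu_j=\prod_{i<j}(1-a_i)\ge5/6$. The functions $\tilde U_j=\mu_jU_j$ and $\tilde V_j=\mu_jV_j$ are computed by a circuit, since
$$\tilde U_{j+1}=(1-a_j)\max\{\tilde U_j,\tilde V_j\}+a_j\cdot0,\qquad\tilde V_{j+1}=(1-a_j)\frac{\tilde U_j+\tilde V_j}2+a_j\mu_{j+1}.$$

*Evaluating the formula.* In this part, gate values are stated at the points $y_b$. Put $\zeta=1/(2P^2)$ and $\zeta'=\zeta/(2d)$. Let $Z$ be the average over $j<d$ of the gates $\max\{\tilde U_j/2,\tilde V_j/2\}$.

Replace the $j$th gate in this average by $\max\{(\tilde U_j+\zeta)/2,\tilde V_j/2\}$. Since $|\tilde U_j-\tilde V_j|\ge\zeta$, the result is $Z+\zeta'$ if $U_j>V_j$, and $Z$ otherwise. Exchanging $U$ and $V$ treats the opposite literal. Each literal in the last $d$ variables thus has a gate that equals $Z+\zeta'$ when the literal is true, and $Z$ when it is false. The maximum $Z^+$ of two opposite literal gates equals $Z+\zeta'$.

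Fix an assignment $\alpha$ to the first $d$ variables. Represent each clause satisfied by $\alpha$ by $Z^+$. Represent every other clause by the maximum of $Z$ and the gates of its remaining literals. Let $G_\alpha$ be the maximum of the average clause gate and $Z/c+(1-1/c)Z^+$. Then
$$G_\alpha(y_b)=Z(y_b)+\zeta'\Big(1-\frac1c\Big)+\frac{\zeta'}c\,\mathbf 1[(\alpha,b)\text{ satisfies the formula}].$$

Put $\tau=1/(8P)$ and $F_\alpha=(1-\tau)\tilde U_{d+1}+\tau G_\alpha$. Since $\tau\zeta'/c=\gamma$,
$$F_\alpha(y_b)=f_b+\gamma\,\mathbf 1[(\alpha,b)\text{ satisfies the formula}],\tag{8}$$
where $f_b\in[0,1]$ does not depend on $\alpha$ and is computable in time $\mathrm{poly}(c,d)$. Define $\bar r(z)=\min_b\{f_b+(1-y_b)z\}$.

*The three properties.* First, $F_\alpha^\sharp\ge F_\alpha(0)\ge\frac78\cdot\frac56\cdot\frac12>\frac14$. The second property follows from (8) by restricting the minimum in $F_\alpha^\sharp$ to the points $y_b$.

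For the third, let $b$ be part of a satisfying assignment, and put $\mu=(1-\tau)\mu_{d+1}\in[0.7,1]$. At $y_b$, every $F_\alpha$ has left slope at most $\mu b/P+\tau$ and right slope at least $\mu(b+1)/P$. The interval between these two numbers lies in $[\tau,1]$ and has length greater than $1/(2P)$. For $z$ in this interval, convexity shows that $y_b$ attains the minimum in $F_\alpha^\sharp(z)$ for every $\alpha$. Summing (8) over $\alpha$ completes the proof. $\square$

*Proof of Theorem 3.* We may assume $\delta<1$. Take a formula of any fixed clause width with $2d$ variables, so that $c=d^{O(1)}$, and let $d$ be large. Apply Lemma 4, and put
$$T=6P,\qquad z_j=\log_2(1+j/T),\qquad k_j=4T+j-1\qquad(0\le j\le T).$$
In this proof, we describe a plan by its number $k$ of decoys and its bound $z$ in bits. For $p=1/4$ and $m=1$, its value is $3(k+1)/(3+2^z)$. Every plan $(k_j,z_j)$ has value $3T$.

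*Ideal curves.* On $[0,1]$, define
$$\varphi(z)=\frac T4(2^z-1)-P\big(\bar r(z)-\bar r(0)\big).$$
This function is convex, vanishes at zero, and has slopes in $[0,2.1P]$. Its interpolant at the points $z_j$ is therefore $\sum_{j<T}s_j(z-z_j)_+$, with $s_j\ge0$ and $\sum_js_j\le2.1P$. Choose positive integers $n_j\in[4s_j,4s_j+2]$. We use three groups of curves $v_i(z)$:

- the $P$ curves $F_\alpha^\sharp$;
- $5T$ constant curves equal to $1/4$;
- for each $j<T$, $n_j$ *ramps* equal to $\frac14+\frac{s_j}{n_j}(\min\{z,1\}-z_j)$.

There are at most $20.4P\le4T-1$ ramps. Let $n-1=\Theta(P)$ be the total number of curves. Each curve is nonnegative, nondecreasing, $1$-Lipschitz, and constant for $z\ge1$.

Let $R(k,z)$ be the sum of the values $v_i(z)$ after the $k$ smallest are removed. Only ramps can lie below $1/4$. Hence, with $k_j$ decoys, all values below $1/4$ are removed and all values above $1/4$ remain. The ramps' total excess over $1/4$ at $z_j$ is $\varphi(z_j)$. It follows that
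$$R(k_j,z_j)=\frac{n-1-k_j}4+\sum_i\Big(v_i(z_j)-\frac14\Big)_+=\Lambda+\sum_\alpha\big(F_\alpha^\sharp(z_j)-\bar r(z_j)\big),\tag{9}$$
where $\Lambda=(n-4T-P)/4+P\bar r(0)$ does not depend on $j$. At $z=1$, every curve is at least $1/4$. Therefore
$$R(0,1)\ge\Lambda+1,\qquad R(k,z)\le R(k_T,1)-\tfrac14\quad\text{for }k\ge5T.\tag{10}$$

*The agents.* A ramp has the form $a+s\min\{z,1\}$ with $a,s\ge0$ and $1/4\le a+s\le1/2$. It equals $\omega F^\sharp$ for $\omega=a+s$ and $F(y)=\max\{a/\omega,y\}$. Put $\eta=n^{-9}$, round the ramp coefficients to nonnegative rationals within $\eta$, and apply Lemma 3 to all the curves. The resulting agents satisfy $r_i\le\eta$ and
$$r_i(z\log2)\le\eta\big(v_i(z)+2\sqrt\eta\big)\quad\text{for }z\ge0,$$
$$r_i(z\log2)\ge\eta\big(v_i(z)-2\sqrt\eta\big)\quad\text{for }z\ge1/(8P).$$

The last agent has no choices and reaches its target with probability $a_0$, where
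$$(1-a_0)\big(1-\eta(\Lambda+\gamma/2)\big)=1-\nu.$$
Since $a_0\to\nu$ as $d$ grows, this agent is a worker in every plan.

For the other workers, $\prod(1-r_i)$ differs from $1-\sum r_i$ by at most $n^2\eta^2$. Since $\gamma=n^{-3-o(1)}$, we have $2n\sqrt\eta+n^2\eta=o(\gamma)$. For $z\ge1/(8P)$, the success probability of the plan $(k,z)$ is thus
$$\nu+(1-a_0)\,\eta\,\big(R(k,z)-\Lambda-\gamma/2+o(\gamma)\big),\tag{11}$$
uniformly over plans. For smaller $z$, (11) is an upper bound.

By (10), the instance has a feasible plan. By (7), every agent attains its largest reachability probability with divergence below one nat, so $K_{\max}=1$ is valid.

We can evaluate $\bar r$ at all the $z_j$ by computing the lower envelope of its lines once. The ramp coefficients need only $O(\log n)$ bits of precision. The construction therefore takes time $2^d\mathrm{poly}(d)$, and $S=\mathrm{poly}(d)$.

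*The gap.* Let $\varepsilon=n^{-13}$, so that $\varepsilon=o(\eta\gamma)$.

Suppose the formula is satisfiable. Consecutive points $z_j$ differ by at most $1/(T\log2)<1/(2P)$, so one of them lies in the interval of Lemma 4. By (9) and (11), the corresponding plan is feasible. Every $\varepsilon$-solution then has value at least $3T-\varepsilon$.

Suppose the formula is unsatisfiable, so that $R(k_j,z_j)\le\Lambda$ for every $j$. Consider a plan $(k,z)$ with value at least $3T-3\varepsilon$. Its value is at most $3(k+1)/4$, so $k\ge4T-1$. If $k\ge5T$, then $R(k,z)<\Lambda$ by (10). Otherwise $k=k_j$ for some $j$, and
$$3+2^z\le\frac{3+2^{z_j}}{1-\varepsilon/T}.$$
This implies $z\le z_j+\varepsilon$, and hence $R(k,z)\le\Lambda+n\varepsilon=\Lambda+o(\gamma)$. In both cases, (11) is less than $\nu-\varepsilon$. Every $\varepsilon$-solution therefore has value below $3T-3\varepsilon$.

The value of an $\varepsilon$-solution, computed to within $\varepsilon/2$, decides satisfiability. An algorithm with the stated running time would decide formulas of every fixed width in $2d$ variables in time $2^{(2-\delta)d}\mathrm{poly}(d)$. This contradicts SETH. $\square$
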